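# A DIRECT PROOF OF THE DEEP-SPLINE REPRESENTER THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The aim of this note is to simplify the proof of the representer theorem of Aziznejad and Unser. Their theorem concerns the training of a deep network on $M$ samples with a $\mathrm{BV}^{(2)}$ penalty on its activations. It states that, if a minimizer exists, then there is one whose activations are linear splines with at most $M$ knots. We replace each activation by its polygonal interpolant and write the resulting ReLU coefficients as averages of the masses that the second derivative assigns to disjoint intervals. The theorem then follows from the triangle inequality, without compactness, extreme points, duality, or smoothing. A separate argument lowers the number of knots to $M-1$, which is best possible.

***Index Terms*—** Deep splines, representer theorem, learned activations, total variation, linear interpolation.

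## 1. INTRODUCTION

A representer theorem reduces a learning problem over a function space to a search over finitely many parameters. The model case is kernel regression, where a quadratic penalty leads to one basis function per sample [1]. Unser obtained a counterpart for deep networks by penalizing the second-order total variation of the activations, which leads to linear splines [2]. Aziznejad and Unser completed this penalty to a norm that controls the Lipschitz constant of the network. Their result [3, Theorem 2] is our subject. Later works address the existence of minimizers and constraints on the slopes [4, 5, 6].

The proof in [3] attaches an auxiliary minimization problem to each neuron and solves it by quoting [2, Lemma 1]. That lemma carries the difficulty. It requires the weak\* continuity of sampling and the extreme-point theorem of [7], which descends from the work of Fisher and Jerome [8].

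The shortest alternative known to us goes through a classical fact: the polygon that joins given data points has the least second-order total variation among their interpolants. This is due to Koenker, Ng, and Portnoy [9, Theorem 1] and to Mammen and van de Geer [10, Proposition 7]. The usual argument applies the mean-value theorem to realize each chord slope as a value of the derivative [9, 11]. However, that step fails even for the ReLU, whose chord over $[-1,1]$ has slope $1/2$. A second stage is therefore needed to reach all admissible activations. In [11], for instance, one smooths the function, controls the resulting error in the interpolated values, and passes to the limit. Another approach uses dual certificates [12].

In this note, we average over all points of each interval instead of selecting one. This gives an exact identity that holds for every admissible activation, so that no second stage is needed. The complete proof consists of the calculus formula (3), the computation in Lemma 1, and one substitution in the network.

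The ingredients have antecedents. The idea of preserving the responses of each neuron on the training set comes from [2], and that of also preserving its values at $0$ and $1$ comes from [3]. The principle that cell averages do not increase total variation is standard for Godunov-type schemes [13]. Our identity (7) is a form of the B-spline representation of divided differences [14].

## 2. MATHEMATICAL SETTING

### 2.1. Notations and Definitions

We write $\mathrm{ReLU}(x)=\max(x,0)$ and denote the distributional derivative by $\mathrm D$. The space $\mathrm{BV}^{(2)}(\mathbb R)$ consists of the continuous functions $\sigma:\mathbb R\to\mathbb R$ for which $\nu=\mathrm D^2\sigma$ is a finite signed measure. As in [3], we set

$$
\mathrm{TV}^{(2)}(\sigma)=|\nu|(\mathbb R),\qquad
\|\sigma\|_{\mathrm{BV}^{(2)}}=\mathrm{TV}^{(2)}(\sigma)+|\sigma(0)|+|\sigma(1)-\sigma(0)|. \tag{1}
$$

A linear spline with knots $\tau_1<\dots<\tau_K$ is a function

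$$
p(x)=b_1+b_2x+\sum_{k=1}^{K}a_k\,\mathrm{ReLU}(x-\tau_k). \tag{2}
$$

Since $\mathrm D^2p=\sum_k a_k\delta(\cdot-\tau_k)$, we have $\mathrm{TV}^{(2)}(p)=\sum_k|a_k|$.

The only property of $\mathrm{BV}^{(2)}(\mathbb R)$ that we use is the fundamental theorem of calculus: there is a bounded Borel function $g$ such that, for all $x<y$,

$$
\sigma(y)-\sigma(x)=\int_x^y g(t)\,\mathrm dt,\qquad g(y)-g(x)=\nu\big((x,y]\big). \tag{3}
$$

Indeed, $g_0(x)=\nu((-\infty,x])$ satisfies $\mathrm Dg_0=\nu$ by Fubini's theorem. Hence, $\sigma(x)-\int_0^xg_0$ has a vanishing second derivative and is affine. Adding its slope to $g_0$ gives $g$.

### 2.2. Networks with Learned Activations

Fix the widths $N_0,\dots,N_L$. A network is a composition $\mathbf f=\mathbf f_L\circ\dots\circ\mathbf f_1$ of layers

$$
\mathbf f_\ell:\mathbb R^{N_{\ell-1}}\to\mathbb R^{N_\ell},\qquad
\mathbf f_\ell(\boldsymbol x)=\big(\sigma_{n,\ell}(\mathbf w_{n,\ell}^T\boldsymbol x)\big)_{n=1}^{N_\ell}. \tag{4}
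$$

We call it *admissible* if $\|\mathbf w_{n,\ell}\|_\infty=1$ and $\sigma_{n,\ell}\in\mathrm{BV}^{(2)}(\mathbb R)$ for every neuron $(n,\ell)$.

## 3. VARIATION BOUND FOR POLYGONAL INTERPOLANTS

Let $T=\{\tau_0<\dots<\tau_{K+1}\}$ be a set of nodes, with $K\ge0$. The chord slopes of $\sigma$ are

$$
d_k=\frac{\sigma(\tau_{k+1})-\sigma(\tau_k)}{\tau_{k+1}-\tau_k},\qquad k=0,\dots,K. \tag{5}
$$

With $a_k=d_k-d_{k-1}$, we define the *polygonal interpolant* of $\sigma$ on $T$ as

$$
p(x)=\sigma(\tau_0)+d_0(x-\tau_0)+\sum_{k=1}^{K}a_k\,\mathrm{ReLU}(x-\tau_k). \tag{6}
$$

It takes the value $\sigma(\tau_0)$ at $\tau_0$ and has slope $d_k$ on $[\tau_k,\tau_{k+1}]$, so that $p=\sigma$ on $T$. The two outer nodes are not knots.

**Lemma 1.** *For every $\sigma\in\mathrm{BV}^{(2)}(\mathbb R)$, the interpolant (6) satisfies $\mathrm{TV}^{(2)}(p)\le\mathrm{TV}^{(2)}(\sigma)$.*

*Proof.* For $u\in[0,1]$, let $\xi_k(u)=(1-u)\tau_k+u\tau_{k+1}$. By (3), we have $d_k=\int_0^1g(\xi_k(u))\,\mathrm du$ and, hence,

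$$
a_k=\int_0^1\nu\big(I_k(u)\big)\,\mathrm du,\qquad I_k(u)=\big(\xi_{k-1}(u),\,\xi_k(u)\big]. \tag{7}
$$

For each $u$, the intervals $I_k(u)$ are disjoint because $\xi_0(u)<\dots<\xi_K(u)$. Therefore,

$$
\sum_{k=1}^K|a_k|\le\int_0^1\sum_{k=1}^K\big|\nu\big(I_k(u)\big)\big|\,\mathrm du\le|\nu|(\mathbb R).\qquad\square
$$

## 4. THE REPRESENTER THEOREM

Given samples $(\boldsymbol x_m,\mathbf y_m)\in\mathbb R^{N_0}\times\mathbb R^{N_L}$, $m=1,\dots,M$, the training problem of [3] is to minimize

$$
J=\sum_{m=1}^ME\big(\mathbf y_m,\mathbf f(\boldsymbol x_m)\big)
+\mu\sum_{\ell=1}^L\sum_{n=1}^{N_\ell}R_\ell(\mathbf w_{n,\ell})
+\lambda\sum_{\ell=1}^L\sum_{n=1}^{N_\ell}\|\sigma_{n,\ell}\|_{\mathrm{BV}^{(2)}} \tag{8}
$$

over all admissible networks. Here, $\lambda,\mu>0$, while $E$ and $R_\ell$ are arbitrary nonnegative functions. The last assertion below is [3, Theorem 2].

**Theorem 1** (Optimality of deep splines)**.** *For every admissible network, there is an admissible network with the same weights, the same outputs at $\boldsymbol x_1,\dots,\boldsymbol x_M$, and no larger cost, whose activations have the form*

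$$
x\mapsto b_{1,n,\ell}+b_{2,n,\ell}\,x+\sum_{k=1}^{K_{n,\ell}}a_{k,n,\ell}\,\mathrm{ReLU}(x-\tau_{k,n,\ell}),\qquad K_{n,\ell}\le M. \tag{9}
$$

*In particular, if the minimum of (8) is attained, then it is attained by a network with activations of the form (9).*

*Proof.* In the given network, let $\boldsymbol z_{m,0}=\boldsymbol x_m$ and $\boldsymbol z_{m,\ell}=\mathbf f_\ell(\boldsymbol z_{m,\ell-1})$. Replace every $\sigma_{n,\ell}$ by its polygonal interpolant on

$$
T_{n,\ell}=\{0,1\}\cup\{\mathbf w_{n,\ell}^T\boldsymbol z_{m,\ell-1}:m=1,\dots,M\}. \tag{10}
$$

This set has between $2$ and $M+2$ elements, so that the new activation has the form (9).

The new $\ell$th layer still maps $\boldsymbol z_{m,\ell-1}$ to $\boldsymbol z_{m,\ell}$. Thus, the outputs on the samples are unchanged, and so are the first two terms of (8). The last term does not increase, because the values at $0$ and $1$ are preserved and, by Lemma 1, $\mathrm{TV}^{(2)}$ does not increase. $\square$

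The proof does not use the optimality of the given network. It also gives the splines explicitly: their knots are the inner points of (10), and their ReLU coefficients are differences of chord slopes.

**Remark 1.** The same proof applies to the norm $\mathrm{TV}^{(2)}(\sigma)+|\sigma(0)|+|\sigma(1)|$ of [4]. If the penalty is $\mathrm{TV}^{(2)}$ alone, we omit $\{0,1\}$ from (10) and use a constant activation when only one node remains. For $M\ge2$, this gives the bound $K_{n,\ell}\le M-2$ of [2]. Since the slopes of (6) are chord slopes of $\sigma$, the slope constraints of [5, 6] are preserved as well.

**Remark 2.** The Lipschitz bound [3, Theorem 1], which is not needed above, also follows from (3). Since $\int_0^1g=\sigma(1)-\sigma(0)$ and any two values of $g$ differ by at most $\mathrm{TV}^{(2)}(\sigma)$, we have $|g|\le\|\sigma\|_{\mathrm{BV}^{(2)}}$. As in [3], Hölder's inequality and composition then bound the $\ell_1$-Lipschitz constant of an admissible network by $\prod_\ell\sum_n\|\sigma_{n,\ell}\|_{\mathrm{BV}^{(2)}}$.

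## 5. SHARP BOUND ON THE NUMBER OF KNOTS

The passage from $\mathrm{TV}^{(2)}$ to the norm (1) raised the knot bound from $M-2$ in [2] to $M$ in [3]. As a complement to Theorem 1, we show that exactly one of these two additional knots is needed. We are not aware of an earlier statement of this fact. The merging of knots in Case 2 is the device that underlies the sparsification in [12].

**Theorem 2** (Sharp sparsity)**.** *For every $M\ge1$, Theorem 1 holds with $K_{n,\ell}\le M-1$. Moreover, there is an instance of (8) with one neuron whose minimum is attained, but not by a spline with fewer than $M-1$ knots.*

*Proof.* Let $p$ be one of the interpolants built in the proof of Theorem 1. It suffices to bring it down to at most $M-1$ knots without increasing its norm or changing its values at the $M$ inputs of the neuron.

We may assume that $K=M$ and that every $a_k$ is nonzero. The $M+2$ points listed in (10) are then distinct, so that $1$ is not an input and we are free to change $p(1)$. Write $1=\tau_j$. Since $0$ is a node, we have $j\ge1$ and $h=1-\tau_{j-1}\in(0,1]$.

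*Case 1: $j=M+1$.* Delete the last ReLU, which lowers $\mathrm{TV}^{(2)}$ by $|a_M|$. The only nodal value that changes is $p(1)$, and it moves by $h|a_M|\le|a_M|$. Hence, the norm does not increase.

*Case 2: some $a_k$ and $a_{k+1}$ have the same sign.* Replace the two corresponding terms by

$$
(a_k+a_{k+1})\,\mathrm{ReLU}(x-\tau),\qquad \tau=\frac{a_k\tau_k+a_{k+1}\tau_{k+1}}{a_k+a_{k+1}}\in(\tau_k,\tau_{k+1}).
$$

This changes neither $\mathrm{TV}^{(2)}$ nor the values outside $(\tau_k,\tau_{k+1})$.

*Case 3: $j\le M$ and the signs alternate.* By symmetry, assume that $a_j>0$. Raise the value at $\tau_j=1$ by $\varepsilon$ and interpolate again. The slope $d_{j-1}$ increases by $\varepsilon/h$, the slope $d_j$ decreases by $\varepsilon/(\tau_{j+1}-1)$, and the other slopes stay fixed. Thus, $a_j$ decreases by at least $\varepsilon/h\ge\varepsilon$, while the negative coefficients $a_{j\pm1}$, when present, increase. Stop at the first $\varepsilon$ for which one of these coefficients vanishes. Then, $\mathrm{TV}^{(2)}$ has fallen by at least $\varepsilon$, the term $|p(1)-p(0)|$ has risen by at most $\varepsilon$, and $p(0)$ is unchanged.

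Each case removes a knot, which proves the first assertion.

For the second, take $L=N_0=N_1=1$, so that $f(x)=\sigma(wx)$ with $w=\pm1$. Choose $E(y,y')=(y-y')^2$, $R_1=0$, $\lambda=\mu=1$, and

$$
x_m=16Mm,\qquad y_m=(-1)^m.
$$

For each $w$, the proof of Theorem 1 reduces the problem to a finite-dimensional space of splines with fixed knots. On that space, $J$ is continuous and dominates a norm. Hence, the minimum is attained.

With $w=1$, the polygon through $(0,0)$ and the points $(x_m,y_m)$ has cost at most $\big(4(M-1)+1\big)/(16M)<1/4$. Every minimizer therefore satisfies

$$
|\sigma(0)|<\tfrac14,\qquad |\sigma(wx_m)-(-1)^m|<\tfrac12,\quad m=1,\dots,M.
$$

It follows that the $M$ chord slopes of $\sigma$ between the successive points $0,wx_1,\dots,wx_M$ are nonzero and alternate in sign. If $\sigma$ is a linear spline, its slope must then change at least $M-1$ times. $\square$

## 6. CONCLUSION

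We have derived the representer theorem of Aziznejad and Unser, in its full generality, from one averaging identity. Polygonal interpolation of the activations preserves the training outputs of any admissible network, and the identity shows that it cannot increase the penalty. A local adjustment of the interpolants then gives the optimal bound of $M-1$ knots per neuron.
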